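# Shift Ambiguity in Tensor Recovery with Unknown Quantization Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank tensor is often observed through a quantizer whose boundaries are unknown. Adding one constant to all entries and all boundaries leaves the law of the measurements unchanged, so only the rank constraint can determine this constant. This paper asks how many constants the constraint allows. For matrices the answer is one or all. For tensors of any fixed order $K\ge3$ and CP rank $r$, we prove that the largest finite number is $2^{\Theta(r^2)}$. When the factor matrices have full column rank, we characterize the ambiguous tensors and show that all others are recovered at the same rate as with known boundaries. In general, a unique constant can still be very hard to estimate. With bounded factors the error always decays as a power of the tensor size, but the exponent can be as small as $2^{-r^{2-o(1)}}$. The lower bounds come from encoding a quadratic equation in an unknown $p\times p$ matrix by a tensor of rank $O(p)$.

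## I. Introduction

Ratings, low-resolution images and coarse sensor readings report only the interval in which a noisy value falls. The end points of the intervals are frequently unavailable. A recommender system, for example, is never told where three stars end and four begin. It is therefore useful to know whether low rank can replace a calibration of the quantizer.

Refs. [4] and [5] recover matrices and tensors from one-bit measurements under a known rule. Ref. [3] treats multi-level matrix measurements and also fits the boundaries. Wang, Wang and Xiong [17] propose to estimate a tensor of low CP rank jointly with the boundaries. Their error bound assumes known boundaries, and they assess the accuracy of the joint estimate numerically. Lee and Wang [8] analyze unknown boundaries under a Tucker rank constraint. They remove the common shift by requiring the entries to sum to zero. The model of [17] has no such normalization, and centering a tensor can raise its CP rank.

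Whether the boundaries in [17] are determined is thus a question about rank along a line. The closest results are the reductions from Boolean formulas and polynomial systems to tensor rank [6], [11], [12]. They spend at least one unit of rank on each scalar unknown. Applied to quadratic systems, they give at most $2^{O(r)}$ isolated solutions at rank $r$.

This paper counts the quantization rules that are consistent with one distribution of measurements. To our knowledge, the question has not been considered before. The largest finite count is $2^{\Theta(r^2)}$, which requires a reduction that fits $\Theta(r^2)$ scalar unknowns into rank $r$. We also settle identifiability for linearly independent factors, and we bound the worst recovery rate among identifiable tensors from both sides.

Section II sets up the problem, and Section III states the results. Section IV describes the reduction, and Section V discusses what remains open. The lemmas and proofs are collected in the Appendix.

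### A. Notation and preliminaries

Calligraphic letters denote tensors, and $[K]=\{1,\dots,K\}$. The rank of $\mathcal X$ is its real CP rank, the least $r$ for which
$$\mathcal X=\sum_{j=1}^r a_{1j}\circ\cdots\circ a_{Kj}.\tag{1}$$
Here $\circ$ is the outer product. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\mathcal J=\mathbf 1\circ\cdots\circ\mathbf 1$. For side length $n$, the root mean square norm is $\|\mathcal X\|=\|\mathcal X\|_F/n^{K/2}$. The entrywise product of matrices is written $*$.

## II. Problem formulation

Let $\mathcal X^*$ have order $K\ge3$, side length $n$, rank at most $r$, and $\|\mathcal X^*\|_\infty<\alpha$. Every entry is measured independently on a scale with $W\ge2$ levels:
$$P(\mathcal Y_{\mathbf i}\le l)=\Phi(\omega_l^*-\mathcal X^*_{\mathbf i}),\qquad l\in[W-1].\tag{2}$$
The function $\Phi$ is a known Gaussian or logistic distribution function. Boundaries are *admissible* if $|\omega_l|\le\alpha$ and $\omega_{l+1}-\omega_l\ge\kappa$, for a fixed $\kappa>0$. The true boundaries satisfy these inequalities strictly.

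Since $\Phi$ is injective, $(\mathcal X,\omega)$ gives the same law as $(\mathcal X^*,\omega^*)$ exactly when $\mathcal X=\mathcal X^*+c\mathcal J$ and $\omega=\omega^*+c\mathbf 1$ for some $c$. The ambiguity is therefore described by the *shift set*
$$\Sigma_r(\mathcal X^*)=\{c\in\mathbb R:\operatorname{rank}(\mathcal X^*+c\mathcal J)\le r\}.$$
Scaling $\mathcal X^*$ scales this set. If the set is finite, a small enough scaling makes every shift compatible with the bounds involving $\alpha$.

For $B\in(0,\infty]$, let $\mathsf R_B$ consist of the tensors (1) with $\sum_{k,j}\|a_{kj}\|_2^2\le Bn$. The choice $B=\infty$ is the rank constraint of [17]. A pair $(\mathcal X,\omega)$ is *feasible* if $\mathcal X\in\mathsf R_B$, $\|\mathcal X\|_\infty\le\alpha$, and $\omega$ is admissible. We assume that the truth is feasible.

A *likelihood estimate* is any feasible pair $(\hat{\mathcal X},\hat\omega)$ whose likelihood is at least that of the truth. Every global maximizer qualifies. Define
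$$\mathrm{err}=\|\hat{\mathcal X}-\mathcal X^*\|+\max_l|\hat\omega_l-\omega_l^*|,\qquad \psi_B(c)=\inf_{\mathcal X\in\mathsf R_B}\|\mathcal X^*+c\mathcal J-\mathcal X\|.$$
The function $\psi_B$ measures how visible a shift is.

Project mode $k$ orthogonally onto the span of $\mathbf 1$ and the mode-$k$ factors of $\mathcal X^*$. These projections fix $\mathcal X^*+c\mathcal J$ and do not increase ranks, factor norms or distances. Hence $\Sigma_r$ and $\psi_B$ can be computed with at most $r+1$ dimensions in each mode. In particular, they are unchanged by *replication*, which repeats every index the same number of times. Rates in $n$ refer below to replications of a fixed tensor, and their constants may depend on everything except $n$.

## III. Tensor recovery with unknown boundaries

Our main result bounds the size of the shift set.

**Theorem 1.** *For every tensor of order $K\ge 3$ and rank at most $r$, the set $\Sigma_r$ has at most $K(2K-1)^{Kr(r+1)}$ connected components. Conversely, for all $r\ge54$ and $n\ge2r$, there is a tensor of order $K$, side length $n$ and rank $r$ whose shift set is finite and has at least*
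$$2^{(r/27-2)^2/6}$$
*elements.*

Thus $2^{\Theta(r^2)}$ isolated choices of tensor and quantizer can give the same law, while no other choice does. The next result shows that such a finite ambiguity requires linearly dependent factors.

**Theorem 2.** *Let $\mathcal X^*$ be given by (1), with $a_{k1},\dots,a_{kr}$ linearly independent for every $k$. Consider two conditions.*

*(i) For some $j$, the vector $a_{kj}$ is a multiple of $\mathbf 1$ for at least $K-1$ values of $k$.*

*(ii) $K=3$, and there are $j\ne j'$ with $\mathbf 1\in\operatorname{span}(a_{kj},a_{kj'})$ for all $k$.*

*If either holds, $\Sigma_r(\mathcal X^*)$ contains an interval around zero. Otherwise $\Sigma_r(\mathcal X^*)=\{0\}$, and there is $a>0$ with $\psi_\infty(c)\ge a|c|$ for $|c|\le2\alpha$. In that case, with probability $1-O(e^{-n})$, every likelihood estimate satisfies*
$$\mathrm{err}=O\big(n^{-(K-1)/2}\big).$$

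Condition (i) says that one component depends on a single index, as a per-user bias does. Without independence of the factors, a unique shift gives a much weaker guarantee.

**Theorem 3.** *(a) Let $B<\infty$ and $\Sigma_r(\mathcal X^*)=\{0\}$. There are $a>0$ and $1\le m\le2^{C_Kr^2}$, with $C_K$ depending only on $K$, such that $\psi_B(c)\ge a|c|^m$ for $|c|\le2\alpha$. With probability $1-O(e^{-n})$, every likelihood estimate satisfies*
$$\mathrm{err}=O\big(n^{-(K-1)/(2m)}\big).$$

*(b) There is an absolute constant $C$ such that, for all large $r$, one can find $B<\infty$, a tensor $\mathcal X^*\in\mathsf R_B$ with $\Sigma_r(\mathcal X^*)=\{0\}$, and an integer $m$ with*
$$\log_2m\ge r^2e^{-C\sqrt{\log r}},\qquad \psi_B(c)=O(|c|^m)\ \text{ as }c\to0.$$
*Along its replications there are feasible alternatives converging to the truth with the following property. Every estimator has error $\Omega(n^{-K/(2m)})$ with probability at least $1/4$, either under the truth or under the alternative.*

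**Comparison with quantized matrix recovery.** For $K=2$, every minor of $\mathcal X^*+c\mathcal J$ is affine in $c$, because $\mathcal J$ has rank one. The shift set is therefore $\{0\}$ or $\mathbb R$. In the first case some minor of size $r+1$ is a nonzero multiple of $c$, so $\psi_\infty$ grows linearly near zero. Finite ambiguity and slow rates both begin at order three.

**Comparison with known boundaries.** The rate in Theorem 2 has the same order in $n$ as the bound of [17] for known boundaries. It needs no centering assumption, and it applies to almost every choice of factors when $r<n$. Theorem 3 shows that identifiability alone does not preserve this rate.

## IV. Encoding matrix equations by tensor rank

A *term* is a linear map $Z\mapsto AZA'$ with fixed matrices $A,A'$. Let $P,Q,R$ be linear maps on $p\times p$ matrices, written as sums of terms, with $s\ge1$ terms in total. Consider
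$$P(Z)Q(Z)=C+R(Z).\tag{3}$$
A system of such equations in several unknown matrices also has this form. One pads with zeros, stacks the equations block diagonally, and reads the unknowns from the diagonal blocks of $Z$. The number of terms does not change.

**Proposition 1.** *Let $r\ge(6s+3)p$. There is a $2r\times2r\times2r$ tensor, depending only on $P,Q,R$ and $r$, with a marked $p\times p$ block in one slice, for which the following holds. Let $\mathcal T(C)$ be obtained by adding $C$ to that block. Then $\operatorname{rank}\mathcal T(C)\ge r$, with equality if and only if (3) has a real solution. A solution $Z$ gives an $r$-term decomposition whose factors are affine functions of $Z$.*

The rank grows with $p$, although (3) has $p^2$ unknowns. To exploit this, we make one matrix product perform about $p^2$ independent scalar multiplications. For Theorem 1 we use Strassen's degeneration of matrix multiplication [15], and show that $Z^2+DZD=C$ can have $2^{\Omega(p^2)}$ isolated real solutions. Theorem 3 needs exact multiplications. There we use Behrend's spheres [2] in the manner of Ruzsa and Szemerédi [10].

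## V. Conclusion and discussion

Low CP rank determines the quantization boundaries for all tensors with independent factors, apart from two explicit families. For general factors it can leave $2^{\Theta(r^2)}$ isolated possibilities, and a unique possibility may be estimable only at a very slow polynomial rate.

The extremal tensors are highly structured, and the constants have not been optimized. Our lower bounds concern CP rank, and we do not know whether they hold for border rank. It also remains open whether the factor $e^{-C\sqrt{\log r}}$ in Theorem 3 can be removed. We have not addressed missing entries or the cost of computing a likelihood estimate.

## Appendix

### A. Supporting lemmas for Proposition 1 and Theorem 1

Lemma 1 is the substitution argument of [6], [7], applied in two modes as in [13].

**Lemma 1.** *Let $a_t,b_t\in\mathbb R^h$. Suppose that the matrices $b_t\circ w_t$, $t\in[d_1]$, are linearly independent, and so are $a_t\circ w_t'$, $t\in[d_2]$. Let $\mathsf F$ be the space of tensors*
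$$\mathcal F=\sum_t x_t\circ b_t\circ w_t+\sum_t a_t\circ y_t\circ w_t',\qquad x_t,y_t\in\mathbb R^h,$$
*and put $\mathcal G=\sum_t e_{h+t}\circ b_t\circ w_t+\sum_t a_t\circ e_{h+t}\circ w_t'$. For every $\mathcal C$ with $h\times h$ slices, padded with zeros,*
$$\operatorname{rank}(\mathcal G+\mathcal C)=d_1+d_2+\min_{\mathcal F\in\mathsf F}\operatorname{rank}(\mathcal C+\mathcal F).$$
*Moreover, adjoining an entry $1$ whose three indices are all new raises the rank of a tensor by exactly one.*

*Proof.* The upper bound follows from
$$\mathcal G+\mathcal C=(\mathcal C+\mathcal F)+\sum_t(e_{h+t}-x_t)\circ b_t\circ w_t+\sum_t a_t\circ(e_{h+t}-y_t)\circ w_t'.\tag{4}$$

The rank is the least number of rank-one matrices whose span contains all mode-1 slices. The last $d_1$ slices are the independent matrices $b_t\circ w_t$. By the exchange lemma, a minimal spanning family can be chosen to contain them. Delete these slices and add suitable combinations of them to the other slices. The result has rank at most $\operatorname{rank}(\mathcal G+\mathcal C)-d_1$. Its last $d_2$ mode-2 slices are unchanged, because $b_t\in\mathbb R^h$. Repeating the argument in mode 2 gives the lower bound.

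For the last claim, take $d_1=1$ and $d_2=0$, with $b_1,w_1$ new coordinate vectors. Every $\mathcal C+\mathcal F$ then contains the original tensor as a subtensor. ∎

Lemma 2 provides the equation with many solutions.

**Lemma 2.** *For every $q\ge1$, there are real $q\times q$ matrices $C,D$ such that the real solution set of $Z^2+DZD=C$ is finite and has at least $2^{q(q+1)/6}$ elements.*

*Proof.* Put $\nu=q-1$, index rows and columns by $0,\dots,\nu$, and let $\Delta=\{(i,j):i+j\le\nu\}$. We first solve
$$(Z^2)_{ik}=C_{ik}\ \text{ for }(i,k)\in\Delta,\qquad Z\text{ supported on }\Delta.\tag{5}$$
Following [15], let $w(i,j)=i^2+2ij-2\nu i+\nu^2/3$. Then
$$w(i,j)+w(j,k)+w(k,i)=(i+j+k-\nu)^2.$$
For $t>0$, set $Z_{ij}=t^{w(i,j)}\xi_{ij}$ and $C_{ik}=t^{-w(k,i)}$ on $\Delta$. Set $C=0$ elsewhere. System (5) becomes
$$\sum_{j:\,(i,j),(j,k)\in\Delta}t^{(i+j+k-\nu)^2}\xi_{ij}\xi_{jk}=1,\qquad(i,k)\in\Delta.$$

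This system is polynomial in $t$. At $t=0$ it reads $\xi_{ij}\xi_{jk}=1$ for all nonnegative triples with $i+j+k=\nu$. It splits over the orbits of cyclic rotation of these triples. An orbit of size three gives $xy=yz=zx=1$, with solutions $\pm(1,1,1)$. An orbit of size one gives $x^2=1$. All these solutions have nonsingular Jacobian, and there are at least $|\Delta|/3=q(q+1)/6$ orbits. By the implicit function theorem, (5) has at least $2^{q(q+1)/6}$ nonsingular real solutions for a small $t>0$. Fix this $t$.

Next let $D=\operatorname{diag}(\eta^{\nu+1/2-2i})$ with $\eta>0$, so that
$$(DZD)_{ik}=\eta^{2\nu+1-2(i+k)}Z_{ik}.$$
The exponent is a positive integer on $\Delta$ and a negative integer off $\Delta$. Off $\Delta$, substitute $Z_{ik}=\eta^{2(i+k)-2\nu-1}\zeta_{ik}$. The equation $Z^2+DZD=C$ is then polynomial in $\eta$, in $\zeta$, and in the part $Z_\Delta$ of $Z$ supported on $\Delta$.

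At $\eta=0$ it consists of (5) for $Z_\Delta$, together with $\zeta_{ik}=-(Z_\Delta^2)_{ik}$ off $\Delta$. At the solutions found above, the Jacobian is block triangular and nonsingular. They therefore persist as distinct nonsingular solutions for a small $\eta>0$.

Finally, by Sard's theorem, an arbitrarily small change makes $C$ a regular value of $Z\mapsto Z^2+DZD$. Our solutions persist again. The whole solution set is now a discrete real algebraic set, so it is finite. ∎

### B. Proof of Proposition 1

Divide $4p\times4p$ matrices into $p\times p$ blocks. Let $E_a\in\mathbb R^{4p\times p}$ be the inclusion of block $a\in[4]$. Write
$$E_2Q(Z)E_3^T+E_3P(Z)E_2^T+E_3R(Z)E_3^T=\sum_{l=1}^sA_lZA_l',\tag{6}$$
where $A_l$ is supported in block rows $2,3$ and $A_l'$ in block columns $2,3$. Put $L_l=A_l+E_4$ and $M_l=A_l'+E_4^T$. The matrix $\sum_lL_lZM_l$ vanishes in block row 1 and block column 1. It agrees with (6) on the blocks $\{2,3\}\times\{2,3\}$.

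Below, every $U$ is an unknown $4p\times p$ matrix and every $V$ is an unknown $p\times4p$ matrix. The symbol $\langle a\rangle$ stands for $UE_a^T+E_aV$, with fresh unknowns at each occurrence. Define the slices
$$\begin{aligned}
S_0&=(E_1+E_2)(E_1+E_2)^T+E_3CE_3^T+\sum_lU_lM_l+U'E_3^T+E_3V'+\langle4\rangle,\\
S_l&=U_lM_l-L_lV_l,\qquad l\in[s],\\
S_{s+l}&=U_lM_l-U_{l+1}M_{l+1}+\langle2\rangle+\langle3\rangle,\qquad l\in[s-1],\\
S_{2s}&=U'E_3^T-E_1V'',\\
S_{2s+1}&=E_3V'-U''E_1^T.
\end{aligned}$$
Blocks $(1,1)$ and $(2,1)$ of $S_0$ always equal $I$. Hence the tensor with these slices has rank at least $p$. We claim that it can have rank $p$ if and only if (3) is solvable.

Suppose that it has rank $p$. Then $S_i=F\Lambda_iG$, with common $F\in\mathbb R^{4p\times p}$ and $G\in\mathbb R^{p\times4p}$. If block $(a,b)$ of $S_0$ is invertible, so are $E_a^TF$ and $GE_b$. Any slice whose block $(a,b)$ vanishes then has $\Lambda_i=0$ and vanishes entirely. We apply this observation three times.

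1. Block $(1,1)$ gives $S_1=\dots=S_{2s-1}=0$. From $S_lE_4=0$ we get $U_l=L_lZ_l$, where $Z_l=V_lE_4$. Block $(4,4)$ of $S_{s+l}$ gives $Z_l=Z_{l+1}$. Call the common matrix $Z$. Block $(1,2)$ of $S_0$ now equals $I$.
2. Block $(2,1)$ gives $S_{2s}=0$. Thus $U'$ is supported in block row 1.
3. Block $(1,2)$ gives $S_{2s+1}=0$. Thus $V'$ is supported in block column 1.

The submatrix of $S_0$ on blocks $\{2,3\}\times\{2,3\}$ is therefore
$$\begin{pmatrix}I&Q(Z)\\P(Z)&C+R(Z)\end{pmatrix}.$$
It has rank at most $p$, which gives (3).

Conversely, let $Z$ solve (3). Take $U_l=L_lZ$, $V_l=ZM_l$, and
$$U'=E_1Q(Z),\quad V''=Q(Z)E_3^T,\quad V'=P(Z)E_1^T,\quad U''=E_3P(Z).$$
Every nonzero block of $U_lM_l-U_{l+1}M_{l+1}$ lies in a block row or column numbered 2 or 3. Use $\langle2\rangle+\langle3\rangle$ to cancel it. Use $\langle4\rangle$ to cancel the last block row and column of $S_0$. All slices then vanish except
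$$S_0=\big(E_1+E_2+E_3P(Z)\big)\big(E_1^T+E_2^T+Q(Z)E_3^T\big),\tag{7}$$
which has rank $p$. This proves the claim.

There are $6s+2$ unknown matrices. Each has the same multiplier, up to sign, in every slice where it occurs. Each therefore contributes $(UM)\circ w$ or $(LV)\circ w$ for a fixed vector $w$. The variable part of the tensor thus ranges over a space $\mathsf F$ as in Lemma 1. After dependent generators are discarded, $d=d_1+d_2\le(6s+2)p$.

Let $\mathcal C$ be the constant part. Form $\mathcal G+\mathcal C$ and adjoin $r-d-p$ new diagonal entries. Lemma 1 gives the assertion about rank. The side lengths are at most $\max(r+3p,\,r+2s+2)\le2r$, and we pad with zeros. The unknowns chosen above are linear in $Z$, so (4) and (7) give factors that are affine in $Z$. ∎

### C. Proof of Theorem 1

By Section II, we may work with at most $r+1$ dimensions in each mode. The shift set is then the projection of a real algebraic set in at most $Kr(r+1)+1$ variables, namely $c$ and the factor entries. Its equations have degree at most $K$. Milnor [9] shows that such a set in $N$ variables has at most $K(2K-1)^{N-1}$ connected components. Projection cannot increase this number.

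For the lower bound, let $p=\lfloor r/27\rfloor$, and apply Lemma 2 with $q=p-1$. Choose generic $u,v$, so that $u^TZv$ takes distinct values at the finitely many solutions. Let $c_0$ be one of these values. The system
$$Z\cdot Z=C-DZD,\qquad 0=(c_0+c)-u^TZv$$
has the form (3) with size $p$ and $s=4$. The parameter $c$ occurs in one entry of the constant matrix. Since $r\ge27p$, Proposition 1 gives a line of tensors $\mathcal T+c\,e_i\circ e_j\circ e_k$. Their rank is $r$ when $c_0+c$ is one of the values $u^TZv$, and is larger otherwise.

Pad to side length $n$. Apply invertible maps in the three modes that send $e_i,e_j,e_k$ to $\mathbf 1$. Then take the outer product with $K-3$ copies of $\mathbf 1$. These operations preserve rank and turn the line into $\mathcal X^*+c\mathcal J$. The bound follows from $q(q+1)\ge(r/27-2)^2$. ∎

### D. Supporting lemmas for Theorems 2 and 3

Lemma 3 shows that everything except the shift is estimated at the usual rate. It adapts the Taylor expansion used in [8], [17].

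**Lemma 3.** *With probability $1-O(e^{-n})$, every likelihood estimate satisfies the following bounds, where $\hat c=\hat\omega_1-\omega_1^*$:*
$$\psi_B(\hat c)=O\big(n^{-(K-1)/2}\big),\qquad \mathrm{err}\le2|\hat c|+O\big(n^{-(K-1)/2}\big).$$

*Proof.* Put $\mathcal D_l=(\hat\omega_l-\omega_l^*)\mathcal J-(\hat{\mathcal X}-\mathcal X^*)$ and $\delta=\max_l\|\mathcal D_l\|$. Both bounds follow once $\delta=O(n^{-(K-1)/2})$.

An entry with value $x$ and label $l$ has negative log-likelihood $g(y,z)=-\log(\Phi(z)-\Phi(y))$, where $y=\omega_{l-1}-x$ and $z=\omega_l-x$. Here $\omega_0=-\infty$ and $\omega_W=\infty$.

Write $\Phi'=e^{-\varphi}$, where $\varphi''>0$. Let $\mu_y$ and $\mu_z$ be $\Phi'(y)$ and $\Phi'(z)$ divided by $\Phi(z)-\Phi(y)$. Then
$$g_{yy}=\mu_y(\mu_y-\varphi'(y)),\qquad g_{zz}=\mu_z(\mu_z+\varphi'(z)),\qquad g_{yz}=-\mu_y\mu_z.$$
The difference $\mu_y-\mu_z$ is a weighted mean of $\varphi'$ over $(y,z)$. Both diagonal entries therefore exceed $\mu_y\mu_z$, and the Hessian is positive definite. If one end point is infinite, the same calculation gives a positive second derivative in the other.

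The finite arguments range over a compact convex set, with $z-y\ge\kappa$ when both are finite. On this set the gradient is bounded and the Hessian is at least $\gamma I$ for some $\gamma>0$. Taylor's theorem and the likelihood inequality give
$$\frac\gamma2T\le n^{-K}\sum_l|\langle\mathcal G_l,\mathcal D_l\rangle|,\qquad T=n^{-K}\sum_{\mathbf i}\ \sum_{l\in\{\mathcal Y_{\mathbf i}-1,\mathcal Y_{\mathbf i}\}\cap[W-1]}(\mathcal D_l)_{\mathbf i}^2.\tag{8}$$
Here $\mathcal G_l$ contains the derivatives of the entrywise losses with respect to $\omega_l$ at the truth. Its entries are independent, bounded and centered.

By [16], with probability at least $1-e^{-n}$, such a tensor has inner product $O(\sqrt n)$ with every outer product of unit vectors. The tensor $\mathcal D_l$ has rank at most $2r+1$, so it is a combination of at most $(2r+1)^K$ orthonormal outer products. The right side of the inequality in (8) is thus $O(n^{-(K-1)/2}\delta)$.

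By Hoeffding's inequality, with probability $1-O(e^{-n})$ every label occupies at least a fixed positive fraction of the entries. The tensor $\mathcal D_l-\mathcal D_{l-1}$ is constant, so the entries with label $l$ give $\|\mathcal D_l-\mathcal D_{l-1}\|_\infty^2=O(T)$ for $2\le l\le W-1$. Every entry contributes at least one term to $T$. It follows that $\delta^2=O(T)$, and (8) completes the proof. ∎

Lemma 4 performs almost $r^2$ successive squarings within rank $r$.

**Lemma 4.** *For all large $r$, there are an integer $N\ge r^2e^{-O(\sqrt{\log r})}$ and tensors $\mathcal X^*,\mathcal H$ of order $K$ such that*
$$\operatorname{rank}(\mathcal X^*+c\mathcal J+\beta\mathcal H)\le r\iff\beta=c^{2^N}.$$
*On this curve, the factors can be chosen as polynomials in $c$.*

*Proof.* Let $d\ge3$, $q=2^d$, $G=\{0,\dots,q-1\}^d$ and $G'=\{0,\dots,3q-1\}^d$. The squared Euclidean length takes at most $dq^2$ values on $G$. Hence some set $\Gamma=\{b\in G:|b|^2=\rho\}$ has at least $q^{d-2}/d$ elements. Put $N=|G||\Gamma|\ge q^{2d-2}/d$.

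Index matrices by $G'\times G'$. Define
$$(H_1)_{gh}=|g-h|^2-\rho,\qquad(H_2)_{gh}=|g-h|^2-4\rho.$$
Both have rank at most $d+2$. Entrywise multiplication by either is therefore a sum of $d+2$ terms. Let $E$ be the indicator matrix of the zeros of $H_1$. Impose on five unknown matrices the equations
$$\begin{gathered}H_1*Z_1=H_1*Z_2=H_1*Z_3=0,\\ Z_1E=EZ_2+H_2*Z_4,\qquad Z_1Z_2=Z_3E+H_2*Z_5.\end{gathered}\tag{9}$$

If $|g-h|^2=4\rho$, the only point at squared distance $\rho$ from both $g$ and $h$ is their midpoint. For $g\in G$ and $b\in\Gamma$, entry $(g,g+2b)$ of the last two equations thus gives
$$(Z_2)_{g+b,g+2b}=(Z_1)_{g,g+b},\qquad(Z_3)_{g,g+b}=(Z_1)_{g,g+b}^2.\tag{10}$$

We now connect these $N$ squarings in a chain. Order $G$ lexicographically, from $0$ to its last element $\bar g$. The difference $\tau$ between consecutive elements takes $d$ values. Let $G_\tau$ contain the elements $g$ whose successor is $g+\tau$. For each $\tau$, impose
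$$(Z_1)_{g+\tau,h+\tau}=(Z_3)_{g,h}\qquad\text{for }g\in G_\tau,\ h\in G'\cap(G'-\tau).\tag{11}$$
List $\Gamma$ as $b_1,\dots,b_f$. Impose also
$$(Z_1)_{0,b_{i+1}}=(Z_3)_{\bar g,\bar g+b_i}\ \ (i<f),\qquad(Z_1)_{0,b_1}=c,\qquad(Z_3)_{\bar g,\bar g+b_f}=\beta.\tag{12}$$
Each instance of (11), and the first family in (12), equates two submatrices. Each is therefore one matrix equation with two terms.

Order the pairs $(g,b)$ with $g$ varying fastest. By (10)–(12), the entries $(Z_1)_{g,g+b}$ are successively $c,c^2,c^4,\dots$, and $\beta=c^{2^N}$.

Conversely, suppose that $\beta=c^{2^N}$. Assign these powers to $Z_1$, define the corresponding entries of $Z_2,Z_3$ by (10), and set all other entries of these three matrices to zero. Then (11), (12) and the first line of (9) hold. The second line holds on the zeros of $H_2$, by the midpoint property. On the other entries it can be solved for $Z_4,Z_5$. This solution is polynomial in $c$.

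The system has $O(d)$ matrix equations and $O(d)$ terms. Proposition 1 therefore applies once $r\ge C_0d^2(3q)^d$, for an absolute constant $C_0$. Take the largest such $d$. Then $\log_2r=d^2+O(d)$ and $\log_2N\ge2d^2-O(d)$, as required. The change of coordinates in Appendix C turns the direction of $c$ into $\mathcal J$. ∎

### E. Proof of Theorem 2

Under (i), $c\mathcal J$ can be absorbed into component $j$, so every shift is allowed. Under (ii), the two components and $\mathcal J$ lie in one $2\times2\times2$ tensor space. The slice pencil of the sum of the two components has two distinct real eigenvalues. This persists under small perturbations and implies rank two. Hence all small shifts are allowed.

Suppose that neither condition holds. We construct a polynomial $f$ that vanishes on all tensors of rank at most $r$ and satisfies
$$f(\mathcal X^*+c\mathcal J)=c.\tag{13}$$
This gives $\Sigma_r=\{0\}$. Since $f$ is Lipschitz on bounded sets, it also gives $\psi_\infty(c)\ge a|c|$ for $|c|\le2\alpha$. The error bound then follows from Lemma 3, because $\psi_B\ge\psi_\infty$ and $|\hat c|\le2\alpha$.

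Change coordinates so that $a_{kj}=e_j$, and let $u_k$ be the image of $\mathbf 1$ in mode $k$. Call a nonempty set $S$ of modes *free* if $\bigotimes_{k\in S}u_k$ lies outside the span of $e_j^{\otimes|S|}$, $j\in[r]$. For $|S|\ge2$, the set fails to be free exactly when all its vectors $u_k$ are multiples of one $e_j$ with $j\in[r]$.

If $S$ and its complement are both free, the corresponding matricization of $\mathcal X^*+c\mathcal J$ is $\operatorname{diag}(I_r,c,0)$ in suitable fixed bases. Its leading minor of size $r+1$ satisfies (13).

Let $K\ge4$. Put modes in the same class when their vectors are multiples of the same $e_j$, $j\in[r]$. Leave the remaining modes as singletons. Since (i) fails, every class has at most $K-2$ elements. There are then two disjoint pairs of modes, each meeting two classes. A partition that places these pairs on opposite sides has both sides free.

Let $K=3$. If some singleton is free, its complement is free because (i) fails. We may therefore assume that $u=u_1$, $v=u_2$ and $w=u_3$ are supported in $[r]$. No two of their supports are the same singleton, and their union has at least three elements, since (i) and (ii) fail. Hall's theorem gives distinct $i,j,k$ with $u_iv_jw_k\ne0$.

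Restrict tensors to the first $r$ coordinates of each mode. Write $T(z)$ for the contraction with $z$ in mode 3. A tensor of rank at most $r$ has $T(z)=F\Lambda(z)G$, with $F,G$ square and $\Lambda(z)$ diagonal. It thus satisfies Strassen's identity [14]:
$$T(x)\operatorname{adj}(T(z))T(y)-T(y)\operatorname{adj}(T(z))T(x)=0.\tag{14}$$

For $\mathcal X^*+c\mathcal J$ we have $T(z)=\operatorname{diag}(z)+c(w^Tz)uv^T$. Choose
$$x=e_i-(w_i/w_k)e_k,\qquad y=e_j-(w_j/w_k)e_k,$$
and choose $z$ with no zero entry and $w^Tz\ne0$. Then $T(x)=\operatorname{diag}(x)$ and $T(y)=\operatorname{diag}(y)$. Entry $(i,j)$ of the left side of (14) equals
$$\operatorname{adj}(T(z))_{ij}=-c\,(w^Tz)\,u_iv_j\prod_{l\ne i,j}z_l.$$
This is a nonzero multiple of $c$. Rescaling it gives (13). ∎

### F. Proof of Theorem 3

(a) The set $\mathsf R_B$ is compact. Hence $\psi_B$ is continuous and is positive away from zero. By Section II, the set $\{(c,y):y\ge\psi_B(c)^2\}$ is defined by two polynomial inequalities of degree at most $2K$, with at most $Kr(r+1)$ existentially quantified variables.

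Eliminating one block of $N$ quantified variables from a formula of degree $D$ gives polynomials of degree $D^{O(N)}$ [1, Ch. 14]. Our set is therefore described by sign conditions on finitely many nonzero polynomials of degree at most some $m\le2^{C_Kr^2}$. Each boundary point $(c,\psi_B(c)^2)$ is a zero of one of them.

Write such a polynomial as $y^h(f_0(c)+yf_1(c,y))$, with $f_0\not\equiv0$. Suppose that it vanishes at $y=\psi_B(c)^2$ for a small $c\ne0$. Since $y>0$, we get $|f_0(c)|=O(\psi_B(c)^2)$. On the other hand, $|f_0(c)|=\Omega(|c|^m)$ near zero, because $\deg f_0\le m$. There are finitely many polynomials, so $\psi_B(c)\ge a|c|^m$ near zero. By compactness, a smaller $a$ extends this to $|c|\le2\alpha$. Lemma 3 gives the error bound.

(b) Take the tensors of Lemma 4 and put $m=2^N$. Rescale $\mathcal X^*$ so that $\|\mathcal X^*\|_\infty<\alpha$, and rescale $\mathcal H$ so that the conclusion of the lemma still holds. Setting $\beta=0$ shows that $\Sigma_r(\mathcal X^*)=\{0\}$. For a sufficiently large finite $B$ and all small $c$, the pair
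$$\mathcal X_c=\mathcal X^*+c\mathcal J+c^m\mathcal H,\qquad\omega_c=\omega^*+c\mathbf 1$$
is feasible. Thus $\psi_B(c)\le\|\mathcal H\|\,|c|^m$.

Replicate both tensors to side length $n$. The arguments of $\Phi$ in (2) differ between the two pairs by $O(|c|^m)$, and all label probabilities are bounded away from zero. The Kullback–Leibler divergence between the two laws is therefore $O(n^Kc^{2m})$.

Choose $c=a'n^{-K/(2m)}$, with $a'>0$ small enough that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every test between the two laws then errs with probability at least $1/4$ under one of them. An estimate with error less than $c/2$ would identify the correct pair, because their boundaries differ by $c$. This proves the lower bound. ∎
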